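# Limits of BLISS: Scattering Thresholds for Local Search in Blind Identification of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poe, Tadipatri, Haeffele and Vidal showed that volume minimization identifies a fully observed linear system and its unknown inputs whenever the trajectory is persistently scattering. Their guarantee concerns global minimizers. We determine how much the condition must be strengthened, in the worst case, before it says anything about local search. For $m$ inputs, we grade scattering by a radius $R\in[1,\sqrt m]$, where $R=1$ is their condition. When the state matrix is known, the radius that excludes spurious local minimizers is exactly $\sqrt2$. When it is unknown, this radius is $(1-o(1))\sqrt m$, and the radius that guarantees a descent path from a random orthogonal start to the truth has order $\sqrt{m/\log m}$. Below that order, their ADMM algorithm also fails with high probability on our examples, for every sufficiently large constant penalty and a suitably bounded, rotation-invariant initialization. The examples use a nilpotent, controllable system started at rest and designed inputs with at most one active channel at a time.

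## I. Introduction

Blind system identification asks for the parameters and the inputs of a system

$$x^{(k+1)}=A_\natural x^{(k)}+B_\natural u_\natural^{(k)},\qquad A_\natural\in\mathbb R^{n\times n},\quad B_\natural\in\mathbb R^{n\times m},$$

given only the states $x^{(0)},\dots,x^{(T)}$. Assume $\ker B_\natural=0$. Let $X_+=[x^{(1)},\dots,x^{(T)}]$, and let $X\in\mathbb R^{T\times n}$ and $U_\natural\in\mathbb R^{T\times m}$ have the first $T$ states and inputs as rows. For sparse inputs, Poe et al. [1] proposed

$$\min_{A,B,U}\ \operatorname{vol}(B)\quad\text{s.t.}\quad X_+=AX^\top+BU^\top,\quad \max_i\|U_i\|_1\le T\mu. \tag{P}$$

They proved that all global minimizers are correct under a geometric condition, *persistent scattering*. This extends the theorem of Hu and Huang [2] for complete dictionary learning, which is the case of known $A_\natural$. They also introduced BLISS, an alternating direction method of multipliers (ADMM), and observed that it reaches the truth on random data.

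It is natural to hope for a guarantee covering local methods, perhaps under a somewhat stronger scattering condition. Dictionary learning encourages this hope. With random coefficients, one-vector formulations have benign geometry [3] and can be solved from random starts [4]. Under suitable conditions, the true dictionary is also the only sharp local minimizer of an $\ell_1$ criterion [5]. On the negative side, sampling can create spurious minimizers in nonsmooth problems whose population landscape is benign [6]. These results do not address an unknown state matrix, and we know of no published analysis of its effect on the local minimizers of (P).

We show that this effect is large. Our contributions are the following.

1. We grade persistent scattering by a radius $R\in[1,\sqrt m]$. The radius that excludes spurious local minimizers is $\sqrt2$ for known $A_\natural$. For unknown $A_\natural$ it is $(1-o(1))\sqrt m$, and exactly $\sqrt m$ if a Hadamard matrix of order $m$ exists.
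2. For $R\ge2\sqrt{m/\log m}$, a random orthogonal start is joined to the truth by a descent path with high probability. For $1<R\le\frac18\sqrt{m/\log m}$, we construct trajectories on which, with high probability, every descent path stays at least a factor $R^m$ above the optimum.
3. On those trajectories, BLISS with a sufficiently large constant penalty is trapped forever, with high probability over a suitably bounded, rotation-invariant initialization.

All of our blind examples have $1$-sparse inputs, so revealing $A_\natural$ would remove every spurious minimizer.

### A. Notation

We write $[K]=\{0,\dots,K-1\}$, $\mathcal B_p$ for the unit $\ell_p$ ball, and $e^{(i)}$ for the standard basis vectors. Subscripts denote columns of matrices and entries of vectors. We set $\operatorname{vol}(B)=\sqrt{\det B^\top B}$ and $|\Psi|=|\det\Psi|$. The operator norm is $\|\cdot\|$, and $g*w$ is the full convolution of finite sequences. Constants in $O(\cdot)$ are absolute. Throughout, $m\ge2$.

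## II. Background

### A. Persistent Scattering

After rescaling, we assume that $T\mu=1$ and that the columns of $U_\natural$ have unit $\ell_1$ norm. The function

$$\Omega(v)=\min_w\|Xw+U_\natural v\|_1$$

is the support function of $\mathcal U=U_\natural^\top(\operatorname{img}(X)^\perp\cap\mathcal B_\infty)\subseteq\mathcal B_\infty$.

**Theorem II.1** (Poe et al. [1, Prop. III.1, Thm. III.1]). *A trajectory is persistently scattering if and only if*

- (C1) *$\Omega(v)\ge\|v\|_2$, with equality exactly when $\|v\|_0\le1$;*
- (C2) *for each $i$, the minimum defining $\Omega(e^{(i)})$ is attained only at $w=0$.*

*In that case every global minimizer of (P) has $A=A_\natural$, and $(B,U)$ equals $(B_\natural,U_\natural)$ up to scaling and permutation of columns.*

### B. Mixing Matrices

Under these conditions $[X,U_\natural]$ has full column rank. By [1, Lemma I.3], the solutions of the equality constraint in (P) are parametrized homeomorphically by

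$$U=XW+U_\natural\Psi,\qquad B=B_\natural\Psi^{-\top},\qquad A=A_\natural-BW^\top, \tag{1}$$

with $\Psi$ invertible. We call $\Psi$ the *mixing matrix*. It belongs to some feasible point exactly when its columns lie in the polytope $\mathcal K=\{\Omega\le1\}\supseteq\mathcal B_1$. The objective is $\operatorname{vol}(B_\natural)/|\Psi|$, and its minimum is $\operatorname{vol}(B_\natural)$.

When $A_\natural$ is known, the same description holds with $W=0$, $\Omega(v)=\|U_\natural v\|_1$ and $\mathcal U=U_\natural^\top\mathcal B_\infty$.

**Remark II.1.** Let $\psi^{(i)}$ be column $i$ of $\Psi^{-\top}$. We use three elementary facts.

1. Replacing $\Psi_i$ by $v$ multiplies $\det\Psi$ by $\langle\psi^{(i)},v\rangle$.
2. By convexity, a segment of invertible matrices in $\mathcal K^m$ lifts to a feasible path from any feasible point over its first endpoint.
3. If each $\Psi_i$ is the only maximizer of $\langle\psi^{(i)},\cdot\rangle$ on a polytope $\mathcal K$, then $\Psi$ is a strict local maximizer of $|\Psi|$ on $\mathcal K^m$. Indeed, the first-order change of $\log|\Psi|$ is then at most $-c\|\Delta\|_F$ for every feasible increment $\Delta$, with some $c>0$.

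## III. Scattering Thresholds for Local Search

Persistent scattering places the unit ball inside $\mathcal U$. We strengthen it by enlarging the ball, in analogy with the purity level used for simplex volume minimization [7].

**Definition III.1** ($R$-Scattering). For $1\le R\le\sqrt m$, a trajectory is *$R$-scattering* if it is persistently scattering and $\mathcal B_\infty\cap R\mathcal B_2\subseteq\mathcal U$.

The case $R=1$ is the condition of [1], and $R=\sqrt m$ says that $\mathcal U$ is the whole cube. We use the same definition for known $A_\natural$, with the corresponding $\mathcal U$ and without (C2).

**Table I.** Radius needed for each guarantee in the worst case.

| Setting | Global minimizers are correct | Descent path from a random start | All local minimizers are global |
|---|---|---|---|
| Known $A_\natural$ | $1$ [2] | at most $\sqrt2$ | $\sqrt2$ |
| Unknown $A_\natural$ | $1$ [1] | $\Theta(\sqrt{m/\log m})$ | $(1-o(1))\sqrt m$ |

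### A. Shaping the Landscape with a Faint Input

The *delay system* has $n=4m-3$, $x^{(0)}=0$, and state

$$x^{(k)}=\big(u_{m-1}^{(k-1)},\dots,u_{m-1}^{(k-3m+2)},\ u_0^{(k-1)},\dots,u_{m-2}^{(k-1)}\big).$$

It is nilpotent and controllable, and $B_\natural$ has orthonormal columns.

Given $g\in\mathbb R^L$, form $h$ by appending $m-1$ zeros and then a one. The final entry has index $L'=L+m-1$, and $h*w=(g*w,\,w)$ for $w\in\mathbb R^m$. Fix $\varepsilon\in(0,1)$ and put $D=\operatorname{diag}(1,\dots,1,1-\varepsilon)$. We apply the inputs

$$u^{(3j)}=\frac{\varepsilon h_j}{\|h\|_1}e^{(m-1)}\quad(0\le j\le L'),\qquad u^{(3(L'+i)+1)}=De^{(i)}\quad(i\in[m]), \tag{2}$$

and zero at all other times. We stop after the last impulse, so $T=3L+6m-4$. Thus each channel fires one impulse, and the last channel also carries a faint copy of $h$. At most one channel is active at a time.

**Proposition III.1.** *Suppose that $\|g*w\|_1>\|w\|_2$ for all nonzero $w\in\mathbb R^m$. Suppose also that $w\mapsto\|g*w\|_1$ has a subgradient $z$ at $e^{(0)}$ with $|z_j|<1$ for all $j\ge1$. Then the trajectory generated by (2) is persistently scattering, and*

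$$\Omega(v)=\varepsilon|v_{m-1}|+\Omega_0(Dv)\ \ge\ \Omega_0(v),\qquad \Omega_0(v):=\min_w\ \|v+w\|_1+\|g*w\|_1 .$$

*In particular, $\mathcal U\supseteq\mathcal B_\infty\cap\mathcal G$, where $\mathcal G=\{z:\langle z,w\rangle\le\|g*w\|_1\text{ for all }w\}$.*

*Proof.* See the appendix. ∎

As $\varepsilon\to0$, the polytope $\mathcal K$ tends to

$$\mathcal K_0=\operatorname{conv}\big(\mathcal B_1\cup\{w:\|g*w\|_1\le1\}\big).$$

The faint signal has a lasting effect because (P) allows arbitrary multiples of the state to be added to the input. For known $A_\natural$, the same data give $\mathcal K=\mathcal B_1$.

### B. Local Minimizers

**Theorem III.1.**

1. *For known $A_\natural$, $\sqrt2$-scattering implies that every local minimizer is global. This is false for every smaller radius.*
2. *For unknown $A_\natural$, $\sqrt m$-scattering implies that every local minimizer of (P) is global.*
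3. *Suppose a Hadamard matrix of order $d\le m$ exists and $1<R<\sqrt d$. Then the delay system has an $R$-scattering trajectory with $1$-sparse inputs on which (P) has a local minimizer satisfying*
$$A\ne A_\natural,\qquad \operatorname{vol}(B)>R^d\operatorname{vol}(B_\natural).$$

Paley's construction [8] and the prime number theorem in progressions allow $d=(1-o(1))m$.

For $d=m$ and $R\to\sqrt m$, the volume gap is also the largest possible. By Remark II.1, every local minimizer has $\|\psi^{(i)}\|_\infty\le1$. Hadamard's inequality then gives $\operatorname{vol}(B)\le m^{m/2}\operatorname{vol}(B_\natural)$.

*Proof. Part 2.* Here $\mathcal K=\mathcal B_1$. At a local minimizer, $\|\psi^{(i)}\|_\infty\le1=\langle\psi^{(i)},\Psi_i\rangle$. Hence $\|\Psi_i\|_1=1$, and $\psi^{(i)}$ agrees with $\operatorname{sign}\Psi_i$ on the support of $\Psi_i$.

Suppose columns $i\ne j$ are both nonzero in row $a$. Put $\Delta_i=\operatorname{sign}(\Psi_{ai})e^{(a)}-\Psi_i$, and define $\Delta_j$ likewise. For small $|\tau|$, both $\Psi_i+\tau\Delta_i$ and $\Psi_j-\tau\Delta_j$ lie in $\mathcal B_1$. Moreover,

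$$\langle\psi^{(i)},\Delta_i\rangle=\langle\psi^{(j)},\Delta_j\rangle=0,\qquad \langle\psi^{(j)},\Delta_i\rangle=\langle\psi^{(i)},\Delta_j\rangle=\pm1.$$

The move therefore multiplies the determinant by $1+\tau^2$, a contradiction. So the columns have disjoint supports and $\Psi$ is a signed permutation.

*Part 1.* If $\mathcal U$ contains all $e^{(i)}\pm e^{(j)}$ with $i\neq j$, then $\|(U_\natural)_i\pm(U_\natural)_j\|_1\ge2$ for both signs. The columns of $U_\natural$ therefore have disjoint supports. Thus $\mathcal K=\mathcal B_1$, and the preceding argument applies.

For $1<R<\sqrt2$, set $a=\sqrt2R-1$. Let $U_\natural$ have rows

$$ae^{(0)},\quad ae^{(1)},\quad \tfrac{1-a}2(e^{(0)}\pm e^{(1)}),\quad e^{(2)},\dots,e^{(m-1)}.$$

Then $\mathcal U=\{z\in\mathcal B_\infty:|z_0|+|z_1|\le1+a\}$, which contains $\mathcal B_\infty\cap R\mathcal B_2$. The vertices of $\mathcal K$ are $\pm e^{(i)}$ and $(\pm e^{(0)}\pm e^{(1)})/(1+a)$. The matrix with columns $(e^{(0)}\pm e^{(1)})/(1+a),e^{(2)},\dots,e^{(m-1)}$ satisfies the criterion of Remark II.1(3), and $|\Psi|=R^{-2}<1$.

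*Part 3.* Concatenate the $2(m-1)$ sequences $e^{(0)}\pm e^{(j)}$, $1\le j<m$, with $m$ zeros between consecutive ones. Convolving the result with $w$ gives a sequence of $\ell_1$ norm

$$2(m-1)\|w\|_1+2\sum_{a<b}\max(|w_a|,|w_b|).$$

This is an OSCAR norm [9]. Let $w_{(1)}\ge\dots\ge w_{(m)}$ be the sorted magnitudes of $w$. After scaling, we obtain $g$ with

$$\|g*w\|_1=\sum_{j=1}^m\nu_jw_{(j)},\qquad \nu_j=\gamma(2m-1-j).$$

The averages $\bar\nu_k=k^{-1}\sum_{j\le k}\nu_j=\gamma(4m-3-k)/2$ strictly decrease, while $\sqrt k\,\bar\nu_k$ increases for $k=1,\dots,m$. Choose $\gamma$ so that

$$R/\sqrt d<\theta:=\bar\nu_d<1<\bar\nu_{d-1}.$$

For $z\in\mathcal B_\infty\cap R\mathcal B_2$ and every $k$, we then have

$$\sum_{j\le k}z_{(j)}\le\min(k,R\sqrt k)\le k\bar\nu_k .$$

Summation by parts gives $z\in\mathcal G$. Since $R>1$ and $\nu_1>1$, it follows that $\|g*w\|_1>\|w\|_2$ for $w\ne0$. The norm is invariant under sign changes, so $\nu_1e^{(0)}$ is a subgradient at $e^{(0)}$. By Proposition III.1, the trajectory is $R$-scattering for every $\varepsilon$.

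Let $H$ be the Hadamard matrix, and set

$$\Psi^*=\operatorname{diag}\big(H/(\theta d),\,I\big),\qquad (\Psi^*)^{-\top}=\operatorname{diag}(\theta H,\,I).$$

For $i<d$, the functional $\langle\psi^{(i)},\cdot\rangle$ is at most $\theta<1$ on $\mathcal B_1$. If $\|g*v\|_1\le1$, Chebyshev's sum inequality gives

$$\langle\psi^{(i)},v\rangle\le\bar\nu_d\sum_{j\le d}v_{(j)}\le\sum_{j\le d}\nu_jv_{(j)}\le1,$$

with equality throughout only at $v=\Psi^*_i$. For $i\ge d$, the only maximizer of $v_i$ on $\mathcal K_0$ is $e^{(i)}$, because $\nu_1>1$. Hence $\Psi^*$ is a strict local maximizer of $|\Psi|$ on $\mathcal K_0^m$.

Fix a compact neighborhood in which it is the unique maximizer. As $\varepsilon\to0$, we have $(1-o(1))\mathcal K_0\subseteq\mathcal K\subseteq\mathcal K_0$. The maximizers over $\mathcal K^m$ in this neighborhood therefore converge to $\Psi^*$, and for small $\varepsilon$ they give local minimizers of (P).

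Their volume ratio tends to $(\theta\sqrt d)^d>R^d$. Finally, $\|U_\natural\Psi_0\|_1=\|\Psi_0\|_1\to1/\theta>1$. Feasibility thus forces $W\ne0$, and (1) gives $A\ne A_\natural$. ∎

### C. Random Starts

Spurious minimizers might have negligible basins, so we next ask what happens from a typical point.

A *descent path* is a continuous feasible path along which $\operatorname{vol}(B)$ does not increase. By Remark II.1, exact optimization of one column at a time follows such a path, up to column signs. A *random start* is a feasible point with $\Psi_i=Q_i/\Omega(Q_i)$, where $Q$ is a Haar orthogonal matrix.

Our negative example uses a nearly Euclidean norm that rises slightly toward the coordinate axes. Hiding spikes outside a ball is a familiar device in oracle lower bounds [10], and the plateau comes from matching Gaussian moments, as in [11].

**Lemma III.1.** *For each integer $p\ge2$ there is an even power series $\varphi$ with nonnegative coefficients and lowest degree $2p$, such that $\varphi(1)\le\frac12$, $\varphi(x)\ge(x/7)^{2p}$ on $[-1,1]$, and*

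$$\omega(w)=\|w\|_2\Big(1+\frac1m\sum_i\varphi\big(w_i/\|w\|_2\big)\Big)$$

*is a norm. Let $1<R\le\sqrt m$ and $0<\delta\le1/(3m)$. There is a sequence $g$ of length $L$, with $16m^2/\delta^2\le L=O(m^2/\delta^2)$, such that*

$$R\,\omega(w)\le\|g*w\|_1\le(1+\delta)R\,\omega(w)\quad\text{for all }w\in\mathbb R^m. \tag{3}$$

*Moreover, if $Gw=g*w$, $M=G^\top G$ and $\kappa=\|g\|_2$, then*

$$\|M-\kappa^2I\|\le\delta\kappa^2,\qquad \kappa^2\le\delta/m. \tag{4}$$

*Proof.* See the appendix. ∎

Define the open set

$$\mathcal O=\Big\{\Psi:\ \|\Psi_i\|_\infty<\frac1{2R}\|\Psi_i\|_2\ \text{ for all }i\Big\}.$$

At a point of $\mathcal O$, every estimated input mixes more than $4R^2$ true inputs.

**Theorem III.2.**

1. *Let $2\sqrt{m/\log m}\le R\le\sqrt m$. On every $R$-scattering trajectory, a descent path joins the random start to a global minimizer with probability $1-o(1)$ as $m\to\infty$, uniformly in the trajectory.*
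2. *Let $1<R\le\sqrt m/3$, and let $p\ge2$ be an integer. The delay system has an $R$-scattering trajectory with $1$-sparse inputs and $T=O(m^6(14R)^{4p})$ such that the following holds with probability at least $1-\eta$, where*
$$\eta=2m^3\big(4pR^2/m\big)^p.$$
*Every descent path from the random start satisfies $\Psi\in\mathcal O$ and $\operatorname{vol}(B)\ge R^m\operatorname{vol}(B_\natural)$ throughout.*

For $R\le\frac18\sqrt{m/\log m}$, taking $p=\lceil4\log m\rceil$ gives $\eta\le2/m$ and $T=m^{O(\log m)}$. For $R\le m^{1/2-\alpha}$ with fixed $\alpha>0$, a constant $p$ gives $\eta\to0$ and polynomial $T$.

*Proof. Part 1.* Obtain $Q$ by Gram–Schmidt from a standard Gaussian matrix $\Gamma$. With probability $1-o(1)$, every column satisfies $\|\Gamma_k\|_2\le\frac32\sqrt m$ and $\|Q_k\|_1\ge\frac34\sqrt m$. Since $R\operatorname{sign}(Q_k)/\sqrt m\in\mathcal U$, we get $\Omega(Q_k)\ge\frac34R$.

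For $k=0,\dots,m-1$, let $\psi$ be the current vector $\psi^{(k)}$, and let $j_k$ index its largest entry in magnitude. Move column $k$ along the segment to $\operatorname{sign}(\psi_{j_k})e^{(j_k)}$. This multiplies the determinant by $\|\psi\|_\infty$, and the process ends at a signed permutation. With $y=\psi/\Omega(Q_k)$, it suffices to prove

$$\|y\|_\infty\ge\tfrac23\sqrt{\log m/m}\quad\text{at every step}. \tag{5}$$

The vector $y$ vanishes at $j_0,\dots,j_{k-1}$, and $\langle y,Q_k\rangle=1$. Hence $\|y\|_\infty\ge(m-k)^{-1/2}$, which proves (5) when $m-k\le m/\log m$.

For the other steps, note that $y$ is orthogonal to $Q_{k+1},\dots,Q_{m-1}$. Thus $y=(\Gamma_k+b)/\langle\Gamma_k,Q_k\rangle$, where $b$ is the unique combination of earlier columns of $\Gamma$ that cancels entries $j_0,\dots,j_{k-1}$. This is Gaussian elimination with partial pivoting, so those indices depend only on the earlier columns.

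Condition on the earlier columns and on those $k$ entries of $\Gamma_k$. Then $b$ is fixed, and the other $m-k$ entries of $\Gamma_k$ are independent standard normals. A shift cannot increase the Gaussian measure of a centered interval. Therefore

$$\Pr\big(\|\Gamma_k+b\|_\infty<\sqrt{\log m}\big)\le\Big(1-\frac c{\sqrt{m\log m}}\Big)^{m/\log m}=o(1/m)$$

for an absolute $c>0$. A union bound proves (5).

If $\mathcal K=\mathcal B_1$, then $\|\psi\|_\infty\ge1$ always holds. This gives the remaining entry of Table I.

*Part 2.* Set

$$t=\frac1{2R},\qquad\beta=\frac{\varphi(t)}m,\qquad\delta=\frac{c_0\beta}m,$$

where $c_0>0$ is a small absolute constant. Take $g$ from Lemma III.1, and then take $\varepsilon$ small. Section IV may require decreasing both $c_0$ and $\varepsilon$. The bound on $T$ follows from $\varphi(t)\ge(14R)^{-2p}$.

*Scattering.* Since $\varphi(x)\le x^2/2$, both $\omega(w)$ and $\|g*w\|_1/R$ lie between $\|w\|_2$ and $(1+1/m)\|w\|_2$. Any subgradient $z$ of either norm at a unit vector $v$ therefore satisfies

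$$\|z-v\|_2^2\le(1+1/m)^2-1\le\frac9{4m}\le t^2. \tag{6}$$

Taking $v=e^{(0)}$ verifies the subgradient hypothesis of Proposition III.1. By (3), the other hypothesis holds and $R\mathcal B_2\subseteq\mathcal G$. So the trajectory is $R$-scattering.

*The barrier.* Let $\|v\|_2=1$, $\|v\|_\infty\le t$ and $z\in\partial\omega(v)$. By (6) and (3), $Rz\in\mathcal B_\infty\cap\mathcal G\subseteq\mathcal U$. Thus $\Omega(v)\ge R\omega(v)$. Put $J=-\log|R\Psi|$. At feasible points, Hadamard's inequality now gives

$$J\ge0\ \text{ on }\overline{\mathcal O},\qquad J\ge\log(1+\beta)>\tfrac45\beta\ \text{ on }\partial\mathcal O. \tag{7}$$

*The start.* We have $\mathbb EQ_{ij}^{2p}\le(2p-1)!!/m^p\le(p/m)^p$. By Markov's inequality, $\sum_{i,j}(Q_{ij}/t)^{2p}\le1/(2m)$ with probability at least $1-\eta$. Also, $\varphi(x)\le(x/t)^{2p}\varphi(t)$ for $|x|\le t$. On this event, every column therefore satisfies

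$$\|Q_i\|_\infty\le t\,(2m)^{-1/(2p)},\qquad\omega(Q_i)\le1+\frac\beta{2m}. \tag{8}$$

For small $\varepsilon$, Proposition III.1 and (3) give $\Omega\le(1+2\delta)R\omega$. The random start thus lies in $\mathcal O$ and has $J\le\beta/2+2m\delta<\frac45\beta$. By (7), no descent path reaches $\partial\mathcal O$, and $J\ge0$ along every such path. ∎

## IV. BLISS: Failure from Random Initialization

ADMM iterates need not be feasible or monotone, so Theorem III.2 does not apply to them directly. We show that the same barrier confines them.

Let $P=I-XX^\dagger$, and let $V$ be an orthonormal basis of $\operatorname{img}(PX_+^\top)=\operatorname{img}(PU_\natural)$. Put $\mathcal C=\{U:\max_i\|U_i\|_1\le1\}$ and $f(\Phi)=-\log|\Phi|$. BLISS [1, Eq. (13)] has variables $(U,\Phi,\Lambda)$. Take a constant penalty $\rho$ and $\Lambda^{(0)}=0$, and set

$$Y=V\Phi+(I-P)U,\qquad\Theta=\Lambda/\rho.$$

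Then $P\Theta=\Theta$ at every iteration, and the updates read

$$U^+=\Pi_{\mathcal C}(Y+\Theta),\qquad \Phi^+=\operatorname{prox}_{f/\rho}\big(V^\top(U^+-\Theta)\big),\qquad \Theta^+=\Theta+Y^+-U^+. \tag{9}$$

The proximal map preserves singular vectors and sends each singular value $\sigma$ to $\frac12(\sigma+\sqrt{\sigma^2+4/\rho})$.

The matrix $Y$ lies in the space $\mathcal E$ of matrices $XW+U_\natural\Psi$, with $\Psi=(V^\top U_\natural)^{-1}\Phi$. We regard $\mathcal O$ as a subset of $\mathcal E$, and $J$ as a function on $\mathcal E$ that differs from $f(V^\top Y)$ by a constant. Write $\mathcal F=\mathcal E\cap\mathcal C$.

**Lemma IV.1** (Confinement). *Let $\mathcal N\subseteq\mathcal E$ be open, let $a<b$, and suppose $J>b$ on $\mathcal F\cap\partial\mathcal N$. For all sufficiently large $\rho$, the following holds. If an iterate with $k\ge1$ satisfies*

$$Y\in\mathcal F\cap\mathcal N,\qquad J(Y)\le a,\qquad\|\Theta\|_F\le\sqrt{m/\rho},$$

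*then $Y$ stays in $\mathcal N$ at all later iterations.*

*Proof.* See the appendix. The argument combines the standard ADMM energy inequality [12] with a Moreau envelope, following the use of that envelope as a potential in [13]. ∎

**Theorem IV.1.** *For the trajectory of Theorem III.2(2), there is $\rho_0$ with the following property. Let $\Phi^{(0)}$ be a random invertible matrix with $\|\Phi^{(0)}\|\le m\mu$, whose law is invariant under left multiplication by orthogonal matrices. Let $\Lambda^{(0)}=0$ and $U^{(0)}\in\{0,V\Phi^{(0)}\}$. With probability at least $1-\eta$, for every constant penalty $\rho\ge\rho_0$, all but finitely many iterates satisfy*

$$\Psi\in\mathcal O,\qquad\operatorname{vol}(B)>\tfrac12R^m\operatorname{vol}(B_\natural).$$

The condition on $\Phi^{(0)}$ is unaffected by our rescaling. For $\mu=1$, it covers a Haar orthogonal matrix. It also covers a standard Gaussian matrix outside an event of exponentially small probability.

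*Proof. Coordinates.* The iteration is equivariant under orthogonal changes of the basis $V$, and these preserve the law of $\Phi^{(0)}$. We may therefore take $V=PU_\natural(U_\natural^\top PU_\natural)^{-1/2}$.

The projection $P$ does not depend on $\varepsilon$. By the decomposition (11) in the appendix, as $\varepsilon\to0$ the vector $PU_\natural v$ tends to the least squares residual $(Gw,v+w)$, padded with zeros, where $w=-(I+M)^{-1}v$. In this limit,

$$U_\natural^\top PU_\natural=M(I+M)^{-1},\qquad Vq=(-Gy,My)\ \text{ with }\ y=(M+M^2)^{-1/2}q .$$

For small $\varepsilon$, (3) and (4) therefore give

$$\|\kappa(V^\top U_\natural)^{-1}-I\|=O(\delta),\qquad \kappa\|Vq\|_1\le R\big(\omega(q)+O(\delta)\|q\|_2\big). \tag{10}$$

The orthogonal polar factor $Q$ of $\Phi^{(0)}$ is Haar distributed, so it satisfies (8) with probability at least $1-\eta$. Assume that it does, and set

$$s=\frac{\kappa}{R\,(1+2\beta/(3m))}.$$

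For small $c_0$, (8) and (10) have two consequences.

1. If $\|S-s'I\|\le\delta s$ for some $s'\in[0,s]$, then $VQS\in\mathcal F$. Indeed, each column has $\ell_1$ norm at most
$$\frac{1+\beta/(2m)+O(\delta)}{1+2\beta/(3m)}<1.$$
2. If $\|S-sI\|\le\delta s$, then also $VQS\in\mathcal O$ and $J(VQS)\le\frac34\beta$. Indeed, $R\Psi=(Q+O(\delta))/(1+2\beta/(3m))$ in operator norm, so $J\le\frac23\beta+O(m\delta)$. Membership in $\mathcal O$ follows because (8) gives $\|Q_i\|_\infty\le t-t/(2p)$, whereas $\delta\le c_0t^{2p}\le c_0t/p$.

*Entering the trap.* As long as the projection in (9) is inactive, the updates reduce to $\Phi^+=\operatorname{prox}_{f/\rho}(\Phi)$, $Y^+=V\Phi^+$ and $\Theta^+=Y^+-Y$. Hence $\Phi^{(k)}=QS_k$ with $S_k$ positive definite.

The scalar proximal map is increasing and $1$-Lipschitz. Its increments are at most $\rho^{-1/2}$, and its iterates tend to infinity. In particular, the eigenvalues of $S_k$ differ by at most $\|\Phi^{(0)}\|\le m/T$.

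Since $\kappa\ge\|g\|_1/\sqrt L\ge R/\sqrt T$, we have $s\ge1/(2\sqrt T)$. The bound $T\ge16m^2/\delta^2$ then gives $m/T\le\delta s/2$. Take $\rho$ so large that also $\rho^{-1/2}\le\delta s/2$.

While $\|S_k\|\le s$, the first consequence applies to $Y+\Theta=VQ(2S_k-S_{k-1})$, where $S_{-1}=S_0$. So the projection remains inactive. At the first $k$ with $\|S_k\|>s$, we have $k\ge1$, $\|S_k-sI\|\le\delta s$ and $\|\Theta\|_F\le\sqrt{m/\rho}$.

By the second consequence and (7), Lemma IV.1 applies at this iterate, with $\mathcal N=\mathcal O\cap\{J>-\log2\}$, $a=\frac34\beta$ and $b=\frac45\beta$. These choices do not depend on $\Phi^{(0)}$, so neither does $\rho_0$. ∎

## V. Conclusions

Dictionary learning and blind system identification have parallel identifiability theorems, but very different requirements for local search. A scattering radius of $\sqrt2$ removes all spurious minimizers when the state matrix is known. Otherwise essentially the whole cube is needed, and descent from a random start requires a radius of order $\sqrt{m/\log m}$.

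These are worst-case results with designed inputs. They are consistent with the experiments of [1], which use independent random inputs, and they do not assert computational hardness. The penalty $\rho_0$ in Theorem IV.1 is not explicit, and the theorem does not cover small penalties or residual balancing. Those regimes remain open, as does the question of whether independent $1$-sparse inputs can produce similar barriers.

## Appendix: Proofs and Lemmata

*Proof* (Proposition III.1). The impulse on channel $m-1$ occurs at time $T-1$, so it never enters $X$. The first $3m-2$ columns of $X$ are thus untruncated shifts of the faint signal. The other columns are unit impulses at times $3(L'+i)+2$, for $i\le m-2$.

Group the times by their residue modulo $3$, and rescale the coefficients of the columns of $X$. Up to zero entries, a general vector in $\operatorname{img}(X)+U_\natural v$ consists of the blocks

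$$\underbrace{h*(\alpha,w')}_{\text{residue }0},\qquad \underbrace{(g*w,\ Dv+w)}_{\text{residue }1},\qquad \underbrace{(g*w'',\ w''+w''')}_{\text{residue }2}. \tag{11}$$

Here $\alpha=\varepsilon v_{m-1}/\|h\|_1$, and $w\in\mathbb R^m$ and $w',w'',w'''\in\mathbb R^{m-1}$ are free. The three blocks can be minimized separately.

The third block vanishes only at $w''=w'''=0$. For the first, the subgradient hypothesis gives

$$\|h*(\alpha,w')\|_1=\|g*(\alpha,w')\|_1+|\alpha|+\|w'\|_1\ge|\alpha|\,\|h\|_1+\big(1-\max_{j\ge1}|z_j|\big)\|w'\|_1.$$

Its minimum is $\varepsilon|v_{m-1}|$, attained only at $w'=0$. The second block contributes $\Omega_0(Dv)$. This proves the formula for $\Omega$.

Since $\Omega_0$ is a norm bounded by $\|\cdot\|_1$, the triangle inequality gives $\Omega\ge\Omega_0$. For $y\in\mathcal B_\infty\cap\mathcal G$, writing $v=(v+w)-w$ gives $\langle y,v\rangle\le\Omega_0(v)$. Hence $y\in\mathcal U$.

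By compactness, $\mathcal G\supseteq\lambda\mathcal B_2$ for some $\lambda>1$. Every unit vector therefore lies in $\mathcal U$, and so does a slightly longer multiple unless the vector is $1$-sparse. Together with $\Omega(e^{(i)})\le1$, this gives (C1). For (C2), it remains to observe that, when $w\ne0$,

$$\|g*w\|_1+\|De^{(i)}+w\|_1>\|w\|_2+D_{ii}-|w_i|\ge D_{ii}.\qquad∎$$

*Proof* (Lemma III.1). Put $a_j=2^{-p-1}(-1)^{p-j}\binom pj$ for $0\le j\le p$, and define

$$\varphi(x)=-\sum_ja_j\sqrt{1-jx^2/(2p)}.$$

All nonconstant Taylor coefficients of $-\sqrt{1-y}$ are positive. The sum $\sum_j(-1)^{p-j}\binom pjj^k$ counts surjections from a $k$-set onto a $p$-set. Hence $\varphi$ has nonnegative coefficients and starts in degree $2p$, with coefficient

$$\frac{(2p-3)!!}{2\,(8p)^p}\ge\frac{p!}{2p\,(8p)^p}\ge(16e)^{-p}\ge7^{-2p}.$$

Also $\varphi(1)\le\sum_j|a_j|=\frac12$.

Let $n_\sigma$ be the centered normal density of variance $\sigma$. For $\sigma\in[\frac12,1]$, we have $n_\sigma\le\sqrt2\,n_1$. Therefore

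$$n_1-\sum_ja_j\,n_{1-j/(2p)}$$

is a probability density. It has mean zero and, since $p\ge2$, variance one. Call its law $\zeta$.

Suppose a vector has independent entries, all standard normal except entry $i$, which has law $\zeta$. Its inner product with a unit vector $w$ has expected absolute value $\sqrt{2/\pi}\,(1+\varphi(w_i))$. Averaging over $i$ shows that $\omega$ is a norm.

Now let $L=m(N+1)$. Let $\xi\in\mathbb R^L$ have independent entries, with law $\zeta$ at multiples of $m$ and standard normal elsewhere. The entries of $\xi*w$ are inner products of $w$ with reversed, zero-padded windows of $\xi$.

The first $mN$ complete windows split into $m$ classes of $N$ independent, identically distributed windows. The $\zeta$ entry has a different position in each class. There are $2m-1$ other windows, and every window has expected squared length at most $m$. Symmetrization and contraction [14], applied within each class, give

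$$\mathbb E\sup_{\|w\|_2=1}\Big|\frac{\|\xi*w\|_1}{mN}-\sqrt{\tfrac2\pi}\,\omega(w)\Big|\le4\sqrt{\frac mN}+\frac{2\sqrt m}N.$$

The autocorrelations $r_j=\sum_k\xi_k\xi_{k+j}$ satisfy $\mathbb Er_0=L$ and $\mathbb Er_j^2\le L$ for $j\ge1$. By Markov's inequality, there is a realization for which the supremum is $O(\sqrt{m/N})$, $r_0\le4L$, and $\sum_{j=1}^{m-1}|r_j|\le4m\sqrt L$.

Take $N=\lceil Cm/\delta^2\rceil$ with a large absolute constant $C$. A multiple $g$ of $\xi$, with factor $O(R/L)$, then satisfies (3). It also has $\kappa^2=O(R^2/L)\le\delta/m$.

Finally, $M/\kappa^2$ is the Toeplitz matrix with entries $r_{|i-j|}/r_0$, and $r_0\ge\|\xi\|_1^2/L\ge L/4$. Thus $\|M/\kappa^2-I\|\le32m/\sqrt L\le\delta$. ∎

*Proof* (Lemma IV.1). All norms of iterates in this proof are Frobenius norms.

*One step.* Optimality of $\Phi^+$ gives $V^\top\Theta^+=(\Phi^+)^{-\top}/\rho$. Since $P\Theta^+=\Theta^+$ and $\sigma_{\min}(\Phi^+)\ge\rho^{-1/2}$,

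$$\Pi_{\mathcal E}\Theta^+=-\nabla J(Y^+)/\rho,\qquad\|\Pi_{\mathcal E}\Theta^+\|\le\sqrt{m/\rho}. \tag{12}$$

The matrix $Y+\Theta-U^+=\Theta^+-(Y^+-Y)$ is normal to $\mathcal C$ at $U^+=Y^+-(\Theta^+-\Theta)$. For $Z\in\mathcal F$, its inner product with $U^+-Z$ is therefore nonnegative. Expanding this inequality gives

$$\|Y^+-Z\|^2+\|\Theta^+\|^2\le\|Y-Z\|^2+\|\Theta\|^2-\|U^+-Y\|^2+2\langle\Pi_{\mathcal E}\Theta^+,Y^+-Z\rangle. \tag{13}$$

*The potential.* A stationary point of $J$ on the polytope $\mathcal F$ is a critical point of its restriction to the relative interior of a face. By Sard's theorem, we can choose $c\in(a,b)$ that is not a stationary value. The set

$$\mathcal S=\mathcal F\cap\mathcal N\cap\{J\le c\}$$

is compact, and we may assume it is nonempty.

Choose $r>0$ so that the closed $2r$-neighborhood of $\mathcal S$ lies in $\mathcal N$ and $J$ is smooth there. Let $K$ bound its gradient and Hessian on this neighborhood. Choose $0<\tau<1/K$ with $2\tau(c-\min_{\mathcal S}J)\le r^2$, and define

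$$J_\tau(Y)=\min_{Z\in\mathcal S}\Big(J(Z)+\frac{\|Y-Z\|^2}{2\tau}\Big),\qquad E=J_\tau(Y)+\frac{\|\Theta\|^2}{2\tau}.$$

If $E\le c$ and $Z$ attains this minimum, then $\|Y-Z\|^2+\|\Theta\|^2\le r^2$. In particular, $Y\in\mathcal N$. For large $\rho$, (12) and (13) also give $\|Y^+-Z\|\le2r$.

The iterate in the statement has $E\le a+m/(2\tau\rho)\le c$ for large $\rho$. It therefore suffices to show that, for large $\rho$ and $k\ge1$, $E\le c$ implies $E^+\le c$.

*No crossing.* Suppose instead that $E\le c<E^+$ along a sequence of such steps with $\rho\to\infty$. Using $Z$ as a candidate in $J_\tau(Y^+)$, we obtain from (12) and (13)

$$0<2\tau(E^+-E)\le-\|U^+-Y\|^2-\frac2\rho\langle\nabla J(Y^+),Y^+-Z\rangle. \tag{14}$$

The last term is at most $4Kr/\rho$. Hence $U^+-Y\to0$ and $E\to c$. Pass to a subsequence on which $(Y,\Theta,Z)\to(\bar Y,\bar\Theta,\bar Z)$.

Then $\bar Y\in\mathcal F\cap\mathcal N$, and $\bar\Theta$ is normal to $\mathcal C$ at $\bar Y$. By (12), $\bar\Theta\perp\mathcal E$. So $\max_{U\in\mathcal C}\langle\bar\Theta,U\rangle=\langle\bar\Theta,\bar Y\rangle=0$. Since $0$ is interior to $\mathcal C$, we get $\bar\Theta=0$ and $J_\tau(\bar Y)=c$.

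Next, $Y^+-Y=\Pi_{\mathcal E}(U^+-Y+\Theta^+-\Theta)\to0$. Thus (14) gives $\langle\nabla J(\bar Y),\bar Y-\bar Z\rangle\le0$, and Taylor's theorem yields

$$J(\bar Y)\le J(\bar Z)+\frac K2\|\bar Y-\bar Z\|^2=c-\frac{1/\tau-K}2\|\bar Y-\bar Z\|^2.$$

It follows that $\bar Y\in\mathcal S$, so $c=J_\tau(\bar Y)\le J(\bar Y)\le c$.

Therefore $\bar Y$ minimizes $J(\cdot)+\|\cdot-\bar Y\|^2/(2\tau)$ on $\mathcal S$. It also does so on all of $\mathcal F\cap\mathcal N$, since the remaining points have $J>c$. Hence $\bar Y$ is a stationary point of $J$ on $\mathcal F$ with value $c$, contrary to the choice of $c$. ∎
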